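\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}

\title{Constant-Size Neighborhoods Replace the Link Function in Networked Multi-agent Reinforcement Learning from Human Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networked multi-agent reinforcement learning (NMARL) in which each agent has an evaluator who compares trajectories of its $\kappa$-hop neighborhood. The existing guarantee needs a known link function shared by all evaluators, and robustness to misspecification was left open. We remove the link function altogether. Evaluators may differ from one another and change over time, provided they favor the better trajectory with a margin at least proportional to the return gap. For every discount factor, and under a recurrence condition on the local dynamics, we prove that neighborhoods containing a large enough constant number of rewarded agents suffice. A distributed algorithm uses $\Ot(\epsilon^{-2})$ comparisons of real rollouts per agent and returns local rewards whose optimal policies are globally $\epsilon$-optimal for the true objective. The number of agents enters only through a logarithm. The rate is optimal, and with small neighborhoods and a small discount factor the task is impossible even with unlimited feedback. The proof rests on two facts: the other agents in view make near-ties in return informative, and exchange rates between adjacent agents determine a near-optimal policy even when the reward itself cannot be learned.
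\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback replaces a hand-designed reward by comparisons between trajectories \citep{Christiano}. In a large networked system, nobody can compare two trajectories of the whole network. \citet{Dai} therefore gave each agent an evaluator who sees only $H$ steps of its $\kappa$-hop neighborhood. Building on \citet{ZPG} and \citet{Qu}, they obtained a distributed algorithm that reaches $\|\nabla J\|^2\le\epsilon$ with $\Ot(\epsilon^{-5})$ comparisons per agent and $\kappa$ of order $\log(1/\epsilon)$. Their algorithm inverts the link function, which maps return gaps to preference probabilities. They pose robustness to a misspecified preference model as an open problem.

Work on unknown links has mostly concerned a single agent. \citet{SZPO} compare batches of trajectories, and their bound keeps a residual term controlled by the batch size. \citet{Yu} shows that a natural comparison-only policy gradient follows win rates, which can disagree with expected returns. \citet{Kallus} obtains rates under an assumed margin condition: a candidate score must not predict the true score much better nonlinearly than linearly. \citet{Ge} estimate linear utilities from queries that the learner synthesizes, and show that estimation from given data can be impossible. In the multi-agent setting, \citet{Mu} reach a Nash equilibrium when each local preference reflects the expected global return.

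\begin{table}[ht]
\centering\small
\caption{Comparison with the closest result.}
\begin{tabular}{lcc}
\toprule
 & \citet{Dai} & This paper\\
\midrule
Preference model & known common link & margin condition only\\
Radius $\kappa$ & order $\log(1/\epsilon)$ & independent of $\epsilon$\\
Guarantee & stationarity & transfer of optimality and of stationarity\\
Comparisons per agent for $\|\nabla J\|^2\le\epsilon$ & $\Ot(\epsilon^{-5})$ & $\Ot(\epsilon^{-1})$\\
Structural conditions & coverage, smoothness & Assumptions~\ref{as:dyn} and~\ref{as:vol}\\
\bottomrule
\end{tabular}
\end{table}

Three obstacles arise when the link is dropped in a network.
(i) \textbf{The data are ordinal.} Expected returns depend on numerical rewards, which the order of trajectories need not determine \citep{Skalse}.
(ii) \textbf{The queries must be real trajectories.} Discounted returns may have a singular law, so the density assumptions usual in active learning are unavailable.
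(iii) \textbf{There is no common unit.} Each evaluator reveals its neighborhood's rewards at best up to scale, and scale errors accumulate along the graph.
This leads to the question:
\emph{can local comparisons from unmodeled evaluators determine a globally near-optimal policy, at a cost per agent that is essentially independent of the network size?}

We answer it affirmatively in Theorem~\ref{th:main}. The contributions are as follows.
\begin{enumerate}
\item \textbf{Neighborhoods make ties informative.} Once enough agents are in view, rollouts with the same score under a wrong reward still differ substantially under the true reward (Theorem~\ref{th:tie}). Thus a margin condition of the type assumed by \citet{Kallus} holds, for every discount factor.
\item \textbf{Local exchange rates suffice.} On any graph, scale errors of size $\epsilon$ between adjacent agents cost only $\mathcal O(\epsilon)$ in global value, even if they accumulate over long distances (Theorem~\ref{th:transfer}).
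\item \textbf{Lower bounds.} The dependence on accuracy, margin and misspecification is optimal up to logarithms. Some condition on the neighborhood size is necessary. Learning the reward up to a common scale takes $\Omega(N)$ comparisons per agent on a chain of $N$ agents (Theorem~\ref{th:lower}).
\end{enumerate}

Several tools come from elsewhere. Querying near the current decision boundary and making a perceptron update is due to \citet{DKM}; see \citet{Yan} for noisy labels. Inequality \eqref{eq:cap} is a form of the projection-entropy bound for self-similar measures \citep{FengHu}, and the Gaussian test function used against it is familiar from nearest-neighbor decoding \citep{Lapidoth}. We also use a Bernoulli decomposition \citep{Aizenman}. That overlapping groups can tie separate utility scales together is a classical idea \citep{Gorman}.

Section~\ref{s:model} gives the model and Section~\ref{s:alg} the algorithm. Sections~\ref{s:conv} and~\ref{s:lower} state the upper and lower bounds, and Section~\ref{s:concl} concludes. All proofs are in the Appendix.

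\textbf{Notations}: $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ the maximum norm, and $e_z$ a standard basis vector. Logarithms are natural, and $I(\cdot\,;\cdot|\cdot)$ is conditional mutual information.

\section{NMARL problem}\label{s:model}

\subsection{The model of NMARL}

\textbf{Network}: The $N$ agents are the vertices of an undirected graph of maximum degree at most $\Delta$. The set $\Nb_i^k$ consists of the agents within distance $k$ of $i$, including $i$. We fix $\kappa\ge1$ and put $n=\max_i|\Nb_i^\kappa|$.

\textbf{States, actions and transitions}: Agent $i$ has a state-action pair $z_i=(s_i,a_i)$ in $\mathcal Z_i=\mathcal S_i\times\mathcal A_i$, where $|\mathcal Z_i|\le d_0$. The initial global state has an arbitrary law. Given the present, the next local states are independent with laws $\mathcal P_i(\cdot|s_{\Nb_i^1},a_i)$.

\textbf{Policies and objective}: Let $\Pi=\prod_i\Pi_i$, where $\Pi_i$ is any nonempty set of local policies $\pi_i(a_i|s_i)$. For unobserved rewards $r_i:\mathcal Z_i\to\mathbb R$ and a discount factor $\gamma\in(0,1)$, the objective is
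\[
J(\pi)=\frac1N\sum_{j=1}^NJ_j^{r_j}(\pi),\qquad
J_j^{f}(\pi)=\E_\pi\sum_{t\ge0}\gamma^tf(z_{j,t}).
\]
The \emph{gap} of $\pi$ is $\sup_\Pi J-J(\pi)$.

\begin{assumption}\label{as:rew}
$\|r_i\|_\infty\le1$ for every $i$.
\end{assumption}

Fix $r_0\in(0,1]$ and call agent $j$ \emph{rewarded} if $\max r_j-\min r_j\ge r_0$. Let $n_*$ be the least number of rewarded agents in any of the sets $\Nb_i^{\kappa-1}$.

\begin{assumption}\label{as:dyn}
There are $p>0$ and an integer $\ell_0\ge1$ such that, for every $i$:
(a) whether $\mathcal P_i(s_i'|s_{\Nb_i^1},a_i)$ is positive depends only on $(s_i,a_i,s_i')$, and positive values are at least $p$;
(b) the move $s_i'=s_i$ is possible under every action;
(c) any local state can be reached from any other in at most $\ell_0$ possible moves.
\end{assumption}

So neighbors may change the probabilities of moves but not which moves are possible, and every action can fail. The coupling need not be weak. The noisy GridWorld dynamics of \citet{Dai} are of this kind if the goal is made non-absorbing. We write
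\[
\ell=2\ell_0+2,\qquad q=(p^{\Delta+1}/d_0)^{\ell},\qquad d=nd_0,\qquad D=\sqrt{2n}/(1-\gamma).
\]

\subsection{Locality in NMARL}

The next lemma is a version of the exponential decay property of \citet{Qu}.

\begin{lemma}\label{le:local}
Let $f:\mathcal Z_j\to\mathbb R$.

(i) If $\pi$ and $\pi'$ agree at all agents at distance less than $k$ from $j$, then $|J_j^f(\pi)-J_j^f(\pi')|\le2\|f\|_\infty\gamma^k/(1-\gamma)$.

(ii) If $\pi_i$ has a parameter $\theta_i$ and $\|\nabla_{\theta_i}\log\pi_i\|\le B$, then $\|\nabla_{\theta_i}J_j^f\|\le B\|f\|_\infty\gamma^{\dist(i,j)}/(1-\gamma)^2$.
\end{lemma}

\section{Distributed near-tie comparison algorithm}\label{s:alg}

\subsection{Human feedback without a link function}

The evaluator of agent $i$ sees the restrictions of two $H$-step rollouts $\tau,\tau'$ to $\Nb_i^\kappa$. It answers $o=1$ if it prefers $\tau$ and $o=-1$ otherwise. The return gap of the pair is
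\[
\Gamma=\sum_{t<H}\gamma^t\sum_{j\in\Nb_i^\kappa}\big(r_j(z_{j,t})-r_j(z'_{j,t})\big).
\]

\begin{assumption}\label{as:eval}
There are $\beta\in(0,1]$ and $\zeta\ge0$ such that every answer satisfies
\[
\Gamma\,\E[o]\ge\beta\Gamma^2-\zeta|\Gamma|,
\]
where the expectation is conditional on all rollouts, the pair shown, and all earlier queries and answers.
\end{assumption}

The answer probability need not be a function of $\Gamma$, and an adversary may choose it anew for each query. With $\zeta=0$, the assumption covers noiseless evaluators and Bradley--Terry evaluators with different bounded temperatures. It also covers every increasing link with $\sigma(0)=1/2$ and $L_\sigma$-Lipschitz inverse, with $\beta=\min\{1,2/L_\sigma\}$. The parameter $\zeta$ allows a further arbitrary change of $\zeta/2$ in each probability.

\begin{remark}
\citet{Dai} apply their link to $\Gamma/N$, so their evaluators lose accuracy as unseen agents are added. That model is the case $\beta=2/(NL_\sigma)$. Our statements about the dependence on $N$ are for fixed $\beta$, and the dependence on $\beta$ is optimal by Theorem~\ref{th:lower}(i).
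\end{remark}

Define the feature vector $\Phi_i^H(\tau)=\big(\sum_{t<H}\gamma^te_{z_{j,t}}\big)_{j\in\Nb_i^\kappa}$. It has one component for each agent in view and at most $d$ coordinates. Let $\mathcal V_i$ be the subspace in which each component has zero sum. Let $\bar r_j$ be $r_j$ minus its average over $\mathcal Z_j$, and put
\[
w_i=(\bar r_j)_{j\in\Nb_i^\kappa}\in\mathcal V_i,\qquad u_i=w_i/\|w_i\|.
\]
For $x=\Phi_i^H(\tau)-\Phi_i^H(\tau')$ we have $x\in\mathcal V_i$, $\|x\|\le D$ and $\Gamma=w_i^\top x$. If $n_*\ge1$, then $r_0/2\le\|w_i\|\le\sqrt d$.

\subsection{Distributed algorithm design}

\textbf{Step 1. Rollouts and near-ties}: All agents act uniformly at random for $K$ independent rollouts of length $H$. Agent $i$ stores their features $\phi_1,\dots,\phi_K$. Let $\Lambda(y)=\max\{1-|y|,0\}$. For a vector $v$ and a resolution $\eta$, the procedure $\mathrm{Pair}(v)$ draws
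\begin{itemize}
\item an index $k$ uniformly;
\item an integer $m$ with probability $\Lambda(v^\top\phi_k/\eta-m)$;
\item an index $k'$ with probability proportional to $\Lambda(v^\top\phi_{k'}/\eta-m)$.
\end{itemize}
It shows rollouts $k$ and $k'$ to the evaluator, and returns the answer $o$ and $x=\phi_k-\phi_{k'}$. Note that $|v^\top x|\le2\eta$.

\textbf{Step 2. Local direction}: Agent $i$ calls $\mathrm{Pair}(0)$ $T$ times and lets $v_{i,0}$ be the normalized sum of the vectors $ox$. For $t=0,\dots,T-1$, it calls $\mathrm{Pair}(v_{i,t})$ and sets
\begin{equation}\label{eq:update}
g=o\big(x-(v_{i,t}^\top x)v_{i,t}\big),\qquad
v_{i,t+1}=\frac{v_{i,t}+\alpha g}{\|v_{i,t}+\alpha g\|}.
\end{equation}
Write $v_i=v_{i,T}$, and let $v_i[O]$ be its restriction to a set of agents $O$.

\textbf{Step 3. Exchange rates}: Adjacent agents $i,j$ compute $l_{ij}=\log(\|v_i[O]\|/\|v_j[O]\|)$, where $O=\Nb_i^\kappa\cap\Nb_j^\kappa$. Starting from $y_j=0$, all agents perform $P$ synchronous Bellman--Ford rounds
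\begin{equation}\label{eq:bf}
y_j\leftarrow\min\Big\{y_j,\ \min_{i\text{ adjacent to }j}(y_i+l_{ij}+2\epsilon_1)\Big\}.
\end{equation}
Agent $j$ outputs the reward $\hat r_j=e^{y_j}v_j[\{j\}]$, which satisfies $\|\hat r_j\|_\infty\le1$. An agent that meets an undefined expression outputs zero.

\begin{algorithm}[ht]
\caption{Distributed near-tie comparison algorithm}\label{alg}
\begin{algorithmic}[1]
\Require $K,H,T,P,\eta,\alpha,\epsilon_1$
\State The agents generate $K$ rollouts and share them within distance $\kappa$.
\State Each agent $i$ forms $v_{i,0}$ from $T$ calls of $\mathrm{Pair}(0)$.
\State Each agent $i$ performs $T$ updates \eqref{eq:update}.
\State The agents perform $P$ rounds of \eqref{eq:bf}.
\State \textbf{Output:} the local rewards $\hat r_j$.
\end{algorithmic}
\end{algorithm}

Let $\widehat J=N^{-1}\sum_jJ_j^{\hat r_j}$. Maximizing $\widehat J$ is an ordinary NMARL problem with known bounded local rewards, and it needs no further human feedback.

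\section{Convergence analysis of Algorithm~\ref{alg}}\label{s:conv}

\subsection{Ties are informative}

We need the number of rewarded agents in view, multiplied by the effective horizon, to exceed a constant.

\begin{assumption}\label{as:vol}
$n_*/(1-\gamma)\ge V_0:=10^9(\Delta^2+1)\,\ell\,q^{-3}\gamma^{-37\ell}$.
\end{assumption}

The constant $V_0$ depends neither on $N$ nor on the accuracy. Suppose the graph is connected, all agents are rewarded and $N\ge(1-\gamma)V_0$. Then $\kappa=\lceil(1-\gamma)V_0\rceil$ satisfies the assumption, whatever $\gamma$ is. For $\gamma$ close to one, this radius is $1$.

\begin{theorem}\label{th:tie}
Suppose Assumptions~\ref{as:rew}, \ref{as:dyn} and~\ref{as:vol} hold. Let $\Phi=\Phi_i^\infty$ be the feature vector of an infinite rollout under uniformly random actions. For every $v\in\mathcal V_i$ that is zero or a unit vector,
\[
\E\,\Var\big(u_i^\top\Phi\,\big|\,v^\top\Phi\big)\ge\lambda\big(1-(u_i^\top v)^2\big),
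\qquad\lambda:=\frac{q\gamma^{12\ell}r_0^2}{2^{16}\ell^4d^2}.
\]
\end{theorem}

The conditioning is on the exact value of $v^\top\Phi$. A central limit theorem does not give this, because the fine digits of a nearly Gaussian variable can encode a great deal. The proof uses the fact that a discounted sum reveals at most $\log(1/\gamma)$ nats per time step. The Gaussian behavior of the neighborhood already uses up almost all of that budget, so the fine digits reveal almost nothing more about the first steps.

\subsection{Local estimation error}

Given $\epsilon_0\in(0,r_0/(20\sqrt d)]$, $\delta\in(0,1)$ and a large absolute constant $C$, choose
\begin{gather}
\nu=\frac{\beta r_0\lambda}{32},\quad
\eta=\frac{\nu\epsilon_0^2}{12},\quad
L=C\log\frac{ND}{\nu\epsilon_0\delta},\quad
\alpha=\frac{\nu\epsilon_0^2}{2D^2L},\quad
T=\Big\lceil\frac{\log(2/\epsilon_0)}{\alpha\nu}\Big\rceil,\notag\\
H=\Big\lceil\frac L{1-\gamma}\Big\rceil,\quad
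K=\Big\lceil\frac{CD^4L}{\lambda^2}\Big(d+\frac D\eta\Big)\Big\rceil,\quad
\epsilon_1=\frac{32\sqrt d\,\epsilon_0}{r_0},\quad
P=\Big\lceil\frac{\log(2\sqrt d/r_0)}{\epsilon_1}\Big\rceil.\label{eq:par}
\end{gather}
These choices use $\gamma$ and the constants in the assumptions, but not the transition probabilities.

\begin{theorem}\label{th:local}
Suppose Assumptions~\ref{as:rew}--\ref{as:vol} hold and $\zeta\le\beta r_0\sqrt\lambda\,\epsilon_0/12$. With the parameters \eqref{eq:par}, the following hold with probability at least $1-\delta$.

(i) $\|v_i-u_i\|\le4\epsilon_0$ for all $i$.

(ii) With $\epsilon_2=96d\epsilon_0/r_0$, there are numbers $b_j\in(0,\sqrt d]$ such that
\begin{equation}\label{eq:slow}
\|\bar r_j-b_j\hat r_j\|_\infty\le\epsilon_2\ \text{ for all }j,\qquad
|b_i-b_j|\le\epsilon_2\ \text{ for all adjacent }i,j.
\end{equation}
\end{theorem}

\subsection{Global $\epsilon$-optimality}

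The scales $b_j$ of distant agents may differ by a constant factor, so $\widehat J$ need not be close to any affine function of $J$. Optimization is nevertheless unaffected.

\begin{theorem}\label{th:transfer}
Consider any graph and any local transition laws. Suppose $\|\hat r_j\|_\infty\le1$ and \eqref{eq:slow} holds with $b_j\in(0,\bar b]$.

(i) For every $\pi\in\Pi$,
\[
\sup_\Pi J-J(\pi)\le\bar b\Big(\sup_\Pi\widehat J-\widehat J(\pi)\Big)+\frac{4\epsilon_2}{(1-\gamma)^2}.
\]

(ii) Let $\Xi=\max_i\sum_j(1+\dist(i,j))\gamma^{\dist(i,j)}$, the sum being over the connected component of $i$. For parameterized policies with $\|\nabla_{\theta_i}\log\pi_i\|\le B$,
\[
\|\nabla_\theta J\|\le\bar b\,\|\nabla_\theta\widehat J\|+\frac{B\Xi\epsilon_2}{(1-\gamma)^2\sqrt N}.
\]
\end{theorem}

Taking $\epsilon_0=r_0(1-\gamma)^2\epsilon/(384d)$ in Theorem~\ref{th:local} gives $\epsilon_2=(1-\gamma)^2\epsilon/4$. Theorem~\ref{th:transfer} and \eqref{eq:par} then give the main result.

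\begin{theorem}\label{th:main}
Suppose Assumptions~\ref{as:rew}--\ref{as:vol} hold. Let $\epsilon,\delta\in(0,1)$ and $\zeta\le c\beta\epsilon$, where $c=r_0^2(1-\gamma)^2\sqrt\lambda/(4608d)$. Algorithm~\ref{alg} uses
\[
\Ot(\beta^{-2}\epsilon^{-2})\text{ comparisons per agent},\quad
\Ot(\beta^{-1}\epsilon^{-2})\text{ rollouts},\quad
\Ot(\epsilon^{-1})\text{ rounds of \eqref{eq:bf}}.
\]
With probability at least $1-\delta$, simultaneously for all product classes $\Pi$ and all $\pi\in\Pi$,
\[
\sup_\Pi J-J(\pi)\le\sqrt d\Big(\sup_\Pi\widehat J-\widehat J(\pi)\Big)+\epsilon.
\]
On the same event, $\|\nabla_\theta J\|\le\sqrt d\,\|\nabla_\theta\widehat J\|+B\Xi\epsilon/\sqrt N$ for policies as in Theorem~\ref{th:transfer}(ii). Here $\Ot$ hides a polynomial in $d$, $\ell$, $1/q$, $1/r_0$, $\gamma^{-\ell}$, $1/(1-\gamma)$ and $\log(2N/(\beta\epsilon\delta))$.
\end{theorem}

\begin{remark}
Every maximizer of $\widehat J$ is globally $\epsilon$-optimal in $\Pi$, and there is no truncation term $\gamma^\kappa$. Misspecification of size $\zeta$ costs $\mathcal O(\zeta/\beta)$. For the criterion $\|\nabla J\|^2\le\epsilon$ on a given network, accuracy of order $\sqrt\epsilon$ suffices, which takes $\Ot(\epsilon^{-1})$ comparisons per agent.
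\end{remark}

\section{Lower bounds}\label{s:lower}

In this section $\Pi$ contains all local policies. The bounds hold even for a centralized algorithm that knows the dynamics and may show the evaluators arbitrary trajectories of equal length.

\begin{theorem}\label{th:lower}
In each part below, the instances satisfy Assumptions~\ref{as:rew}--\ref{as:eval} with $p\ge1/4$, $\ell_0=1$ and $d_0\le6$, and every agent is rewarded with $r_0=1/2$.

(i) \emph{Rate and misspecification.} Fix any graph, $\kappa$ and $\gamma$. Let $\beta\le(1-\gamma)/(2n)$ and $\epsilon\le1/16$. An algorithm with at most $1/(700n\beta^2\epsilon^2)$ comparisons per agent has expected gap at least $\epsilon$ on some instance with $\zeta=0$. If $\zeta=8n\beta\epsilon$, this holds for any number of comparisons.

(ii) \emph{Neighborhood size.} If $n\le1/(7\sqrt\gamma)$, every algorithm has expected gap at least $\gamma/(128n)$ on one of two instances, however many comparisons it uses. In each instance $\zeta=0$, and all evaluators share a fixed link whose inverse is Lipschitz on the relevant range.

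(iii) \emph{The reward itself.} On a chain of $N\ge2$ agents there are two instances with Bradley--Terry evaluators of inverse temperatures in $[1,2]$, with $r_N=r_1$ in one and $r_N=r_1/2$ in the other. Any test between them with at most $N(1-\gamma)^2/(n\kappa)^2$ comparisons per agent errs with probability at least $1/4$ on one of them.
\end{theorem}

Part (ii) includes a single agent with $\gamma\le1/49$. By Theorem~\ref{th:main}, the same agents can be trained at the rate $\epsilon^{-2}$ once they sit in a large network and enough of them are evaluated together. Part (iii) shows that Theorem~\ref{th:main} could not be proved by estimating the reward up to a common scale.

\section{Conclusions}\label{s:concl}

In a network, a known link function can be replaced by overlapping neighborhoods of constant size. This resolves the misspecification problem of \citet{Dai} under Assumptions~\ref{as:dyn} and~\ref{as:vol}, with optimal dependence on the accuracy and with a global guarantee.

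The result has three limitations. The constants $V_0$ and $1/\lambda$ are far too large for practical use, and the sharp neighborhood size is unknown. Assumption~\ref{as:dyn} excludes absorbing states. Finally, the theorem reduces learning from comparisons to learning from known rewards, and maximizing $\widehat J$ globally may still be computationally hard.

\section{Appendix}

\subsection{Preliminary lemmas}

\begin{proof}[Proof of Lemma~\ref{le:local}]
Influence travels along at most one edge per step. Hence the law of $z_{j,t}$ depends only on the policies of agents within distance $t$ of $j$, which gives (i).

For (ii), let $k=\dist(i,j)$. We have
\[
\nabla_{\theta_i}\E f(z_{j,t})=\sum_{h\le t}\E\big[f(z_{j,t})\nabla_{\theta_i}\log\pi_i(a_{i,h}|s_{i,h})\big].
\]
If $h>t-k$, then $z_{j,t}$ is independent of $a_{i,h}$ given the global state at time $h$, and that term vanishes. Now use $\sum_{t\ge k}(t-k+1)\gamma^t=\gamma^k/(1-\gamma)^2$.
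\end{proof}

\begin{lemma}\label{le:mask}
Let $0<\rho\le1/3$ and $0<q\le1$. For $0\le k\le n_1$ and $t\ge0$, let $A_{kt}$ be Bernoulli$(q)$ variables and $\xi_{kt}$ uniform signs, all independent. Put $B_k=\sum_t\rho^tA_{kt}\xi_{kt}$ and $X=\sum_kx_kB_k$, where $\rho\le|x_k|\le1$. Then, with $A=(A_{kt})$,
\[
I(\xi_{00};X\,|\,A)\le\frac3{qn_1\rho^7}.
\]
\end{lemma}

\begin{proof}
Rescale the $x_k$ so that $q\sum_kx_k^2=1-\rho^2$, that is, $\E X^2=1$. Then $b=\max_k|x_k|$ satisfies $b^2\le1/(qn_1\rho^2)$. It suffices to prove the bound $3b^2/\rho^5$, and we may assume $b\le1$. Write
\[
X=x_0A_{00}\xi_{00}+U,\qquad U=S+\rho X',\qquad S=\sum_{k\ge1}x_kA_{k0}\xi_{k0}.
\]
Here $X'$ and the shifted array $A'$ are built from the times $t\ge1$, and $(X',A')$ has the law of $(X,A)$. Let $\xi=(\xi_{k0})_{k\ge0}$ and $\xi_+=(\xi_{k0})_{k\ge1}$. The chain rule gives
\begin{equation}\label{eq:chain}
I(\xi_{00};X|A)=I(\xi;X|A)-I(\xi_+;U|A).
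\end{equation}

\emph{Upper bound on the first term.} Let $G$ be an independent standard Gaussian variable, let $s>0$, and let $h$ denote differential entropy. Then
\begin{align*}
I(\xi;X+sG|A)&=h(X+sG|A)-h(\rho X'+sG|A')\\
&=h(X+sG|A)-h\big(X+(s/\rho)G\,\big|\,A\big)+\log(1/\rho)\le\log(1/\rho),
\end{align*}
because adding independent noise increases entropy. Let $s\to0$. Lower semicontinuity of mutual information under weak convergence, together with Fatou's lemma, gives
\begin{equation}\label{eq:cap}
I(\xi;X|A)\le\log(1/\rho).
\end{equation}

\emph{Lower bound on the second term.} Let $F(u)=\E[e^{-(u-S)^2/(2\rho^2)}\,|\,A]$. The posterior law of $\xi_+$ given $(U,A)$ has nonnegative relative entropy with respect to the prior reweighted by $e^{-(U-S)^2/(2\rho^2)}/F(U)$. Since $\E(U-S)^2=\rho^2$, this says that
\begin{equation}\label{eq:gibbs}
I(\xi_+;U|A)\ge-\tfrac12-\E\log F(U).
\end{equation}

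Fix $A$, and put $W=\sum_{k\ge1}x_k^2A_{k0}$ and $\sigma^2=W+\rho^2$. Then $F=\sqrt{2\pi}\rho f$, where $f$ is the density of $S+\rho G$. Let $f_\vartheta$ be the density proportional to $e^{\vartheta y}f(y)$, with $\vartheta=u/\sigma^2$. Since $\E[e^{\vartheta(S+\rho G)}|A]\le e^{\sigma^2\vartheta^2/2}$, we have $f(u)\le e^{-u^2/(2\sigma^2)}f_\vartheta(u)$.

Under this tilt the summands remain independent, and $G$ is only shifted. The characteristic function of $x_k\xi_{k0}$ at $\omega$ has squared modulus $1-\operatorname{sech}^2(\vartheta x_k)\sin^2(\omega x_k)$. Moreover,
\[
\operatorname{sech}^2(\vartheta x_k)\sin^2(\omega x_k)\ge\omega^2x_k^2\big(1-b^2(\vartheta^2+\omega^2)\big).
\]
Use $1-y\le e^{-y}$ and the fact that $e^{-y}$ is decreasing and $1$-Lipschitz on $y\ge0$. It follows that the tilted characteristic function of $S$ has modulus at most $e^{-W\omega^2/2}+Wb^2\omega^2(\vartheta^2+\omega^2)/2$. Multiplying by $e^{-\rho^2\omega^2/2}$ and applying Fourier inversion yields
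\[
F(u)\le\rho\,e^{-u^2/(2\sigma^2)}\Big[\frac1\sigma+\frac{Wb^2}2\Big(\frac{u^2}{\sigma^4\rho^3}+\frac3{\rho^5}\Big)\Big].
\]
We have $\E[U^2|(A_{k0})_k]=\sigma^2\ge\rho^2$ and $\E W\le1$. Substituting into \eqref{eq:gibbs} and using $\log y\le y-1$ gives
\[
I(\xi_+;U|A)\ge\log(1/\rho)-\big(\E[1/\sigma]-1\big)-2b^2/\rho^5.
\]

Finally, $\E\sigma^2=1-qx_0^2\ge1-b^2$ and $\E(\sigma^2-1)^2\le q\sum_kx_k^4+b^4\le2b^2$. Taylor's theorem gives $y^{-1/2}\le1-(y-1)/2+3(y-1)^2/(8\rho^5)$ for $y\ge\rho^2$. Hence $\E[1/\sigma]-1\le b^2/\rho^5$, and so $I(\xi_+;U|A)\ge\log(1/\rho)-3b^2/\rho^5$. Combining this with \eqref{eq:chain} and \eqref{eq:cap} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{th:tie}}

\begin{proof}
Drop the index $i$. Put $X=v^\top\Phi$, $Y=u^\top\Phi$, $\varsigma=\sqrt{1-(u^\top v)^2}$ and $c_\star=1/(\ell\sqrt d)$. We may assume $\varsigma>0$.

\emph{1) Switches.} For an agent $j\in\Nb_i^\kappa$, write $z\to z'$ if the state of $z'$ is a possible successor of the state-action pair $z$. For such an edge, call the vector $\chi=(e_{z'}-e_z)/2$, placed in component $j$, a \emph{switch}. By Assumption~\ref{as:dyn}(b,c), any two pairs are joined by at most $\ell_0+1=\ell/2$ edges. Hence a vector whose $j$th component has range $y$ has inner product at least $y/\ell$, in absolute value, with some switch of agent $j$. This has two consequences.
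\begin{itemize}
\item Every $\psi\in\mathcal V$ has a switch with $|\psi^\top\chi|\ge c_\star\|\psi\|$.
\item Every rewarded agent $j$ in view has a switch $\chi_j$ with $|u^\top\chi_j|\ge r_0c_\star$.
\end{itemize}

\emph{2) Blocks.} Block $m\ge0$ of agent $j$ consists of the actions $a_{j,t}$ with $m\ell\le t<(m+1)\ell$ and the states $s_{j,t}$ with $m\ell<t<(m+1)\ell$. Fix an edge $z\to z'$. Whatever the two endpoint states are, the block has two possible paths of the following form:
\begin{itemize}
\item go to the state of $z$ in exactly $\ell_0$ moves;
\item play either $(z,z')$ or $(z,z)$, arriving in both cases at the state of $z'$;
\item go to the final endpoint in exactly $\ell_0$ moves.
\end{itemize}
Choose them with the same first and last parts. Their contributions to $\Phi$ are then a common vector plus or minus $\gamma^{m\ell+\ell_0+1}\chi$.

Select any family of blocks in which blocks with the same $m$ belong to agents at distance at least $3$, and assign a nonzero switch to each. The probability of a trajectory is a product of an initial factor, action factors and transition factors. No factor involves two selected blocks. So the selected blocks are independent given all other variables.

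The conditional weight of a possible path is the product of its own factors and of at most $\Delta\ell$ transition factors of neighbors. Its own factors give at least $(p/d_0)^\ell$, and they sum to at most $1$ over paths. By Assumption~\ref{as:dyn}(a), the neighbors' factors give a number in $[p^{\Delta\ell},1]$. Thus every possible path has conditional probability at least $q$.

We may therefore generate each selected block as follows. Draw a Bernoulli$(q)$ variable and a uniform sign, independently of everything else. If the Bernoulli variable is $1$, the sign chooses between the two paths above. Otherwise use a path drawn from the residual law. Let $\mathcal G$ be generated by the unselected variables, the residual paths and the Bernoulli variables. The signs are independent of $\mathcal G$.

\emph{3) Tracks.} Let $M=2+\lceil\log3/(\ell\log(1/\gamma))\rceil$ and $\rho=\gamma^{\ell M}$, so that $\gamma^{3\ell}/3\le\rho\le1/3$. A \emph{track} is the sequence of blocks of one agent in one residue class modulo $M$, together with one switch of that agent.

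Let $\chi'$ minimize $|v^\top\chi_j|$ over the rewarded agents in view. Put $x'=v^\top\chi'$ and $y'=u^\top\chi'$. If $x'=0$, select only block $0$ with the switch $\chi'$. Its sign does not affect $X$, so $\E\Var(Y|X)\ge q\rho^2y'^2\ge\lambda$. This covers $v=0$.

Otherwise put $c'=y'/x'$. Since $u$ and $v$ are unit vectors, $\|u-c'v\|\ge\max\{1,|c'|\}\varsigma$. By part 1 there is a switch $\chi''$, with $x''=v^\top\chi''$ and $y''=u^\top\chi''$, such that
\begin{equation}\label{eq:trans}
|y''-c'x''|\ge c_\star\max\{1,|c'|\}\varsigma.
\end{equation}
If $x''=0$, the same one-block argument gives the bound $q\rho^2c_\star^2\varsigma^2\ge\lambda\varsigma^2$. So assume that $a=\rho\min\{|x'|,|x''|\}$ is positive.

Put one track with $\chi'$ in residue $0$ and one with $\chi''$ in residue $1$. Choose greedily at least $n_*/(\Delta^2+1)$ rewarded agents in view at mutual distance at least $3$. Give each such agent $j$ a track with $\chi_j$ in every residue $2,\dots,M-1$. Set
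\[
n_1=\lceil24q^{-2}\rho^{-7}\rceil,\qquad Q=\lceil12\sqrt{qn_1}/\rho\rceil.
\]
Since $M-2\ge\gamma/(\ell(1-\gamma))$, Assumption~\ref{as:vol} shows that there are at least $1625q^{-3}\rho^{-12}\ge Qn_1$ tracks.

Along a track, the coefficients of the signs in $X$ form a geometric sequence of ratio $\rho$, whose first term has modulus at least $a$. Discard initial blocks until the first coefficient is $ax_k$ with $\rho\le|x_k|\le1$. The coefficients in $Y$ are $c_k$ times those in $X$, where $c_k=u^\top\chi/v^\top\chi$ is the \emph{slope} of the track's switch $\chi$. Let $\Theta$ be the diameter of the set of slopes. By \eqref{eq:trans} and $|x'|,|x''|\le1$,
\begin{equation}\label{eq:diam}
a\Theta\ge a\frac{|y''-c'x''|}{|x''|}\ge\rho|x'|\,c_\star|c'|\varsigma\ge\rho r_0c_\star^2\varsigma.
\end{equation}

\emph{4) A sign that $X$ hides.} Split the range of slopes into $Q$ equal intervals. One of them, with midpoint $c$, contains the slopes of $n_1$ tracks. Label these $1,\dots,n_1$. Some other track, labeled $0$, has $|c_0-c|\ge\Theta/2$. Select the remaining blocks of these $n_1+1$ tracks. In the notation of Lemma~\ref{le:mask}, and up to $\mathcal G$-measurable additive terms,
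\[
X=a\sum_{k=0}^{n_1}x_kB_k,\qquad Y-cX=(c_0-c)ax_0\,(B_0+R),\qquad
R=\sum_{k=1}^{n_1}\frac{(c_k-c)x_k}{(c_0-c)x_0}B_k.
\]
The variable $R$ is independent of $A_{00}$, and $\E R^2\le\frac98qn_1/(Q\rho)^2\le1/128$. Hence $|R|\le1/4$ with probability at least $7/8$.

By Lemma~\ref{le:mask}, $I(\xi_{00};X|\mathcal G)\le q/8$. Conditionally on $A_{00}=1$, this information is therefore at most $1/8$. By Pinsker's inequality, any guess of $\xi_{00}$ from $(X,\mathcal G)$ is then wrong with conditional probability at least $1/4$.

Apply this to the sign of $\E[B_0+R\,|\,X,\mathcal G]$. If $A_{00}=1$ and $|R|\le1/4$, then $\xi_{00}(B_0+R)\ge1-\frac12-\frac14$. So with probability at least $q/8$, this conditional expectation misses $B_0+R$ by at least $1/4$. Using \eqref{eq:diam},
\[
\E\Var(Y|X)\ge\E\Var(Y-cX\,|\,X,\mathcal G)\ge\frac q{128}\Big(\frac{\rho a\Theta}2\Big)^2
\ge\frac{q\rho^4r_0^2c_\star^4}{512}\varsigma^2\ge\lambda\varsigma^2.\qedhere
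\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:local}}

\begin{proof}
(i) Fix an agent and drop its index. Call $(v,\psi)$ \emph{admissible} if it equals $(0,u)$, or if $v\in\mathcal V\setminus\{\pm u\}$ is a unit vector and $\psi$ is the normalization of $u-(u^\top v)v$. For admissible pairs, Theorem~\ref{th:tie} gives $\E\Var(\psi^\top\Phi^\infty|v^\top\Phi^\infty)\ge\lambda$.

\emph{1) One set of rollouts serves all iterates.} We claim that, with probability at least $1-\delta/(2N)$ over the rollouts, the output of $\mathrm{Pair}(v)$ satisfies
\begin{equation}\label{eq:pool}
\E[(\psi^\top x)^2\mid\text{rollouts}]\ge\lambda\quad\text{for all admissible }(v,\psi).
\end{equation}
Given $m$, the indices $k,k'$ are independent and identically distributed. So the left side equals $2\min_\mu K^{-1}\sum_k\mathcal L(\phi_k;v,\psi,\mu)$, where
\[
\mathcal L(\phi;v,\psi,\mu)=\sum_{|m|\le D/\eta+1}\Lambda(v^\top\phi/\eta-m)(\psi^\top\phi-\mu_m)^2,\qquad\mu_m\in[-D,D].
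\]
The weights sum to one and are functions of $v^\top\phi$. Hence $\E\mathcal L(\Phi^\infty;v,\psi,\mu)\ge\lambda$ for every $\mu$.

For $\|\phi\|\le D$ and $\|v\|,\|\psi\|\le1$, the function $\mathcal L$ takes values in $[0,4D^2]$. It is $8D^3/\eta$-Lipschitz in each argument, with the maximum norm for $\mu$. There are three sources of error.
\begin{itemize}
\item Replacing $\Phi^\infty$ by $\Phi^H$ costs at most $8D^4\gamma^H/\eta\le\lambda/8$.
\item Passing to a net of mesh $\lambda\eta/(400D^3)$ in $(v,\psi,\mu)$, in both the empirical and the true mean, costs at most $\lambda/8$. The net has log-cardinality $\mathcal O\big((d+D/\eta)\log(D/(\lambda\eta))\big)$.
\item At each net point, Hoeffding's inequality bounds the probability of a downward deviation $\lambda/4$ by $\exp(-K\lambda^2/(128D^4))$.
\end{itemize}
A union bound proves \eqref{eq:pool}. From now on, condition on rollouts for which it holds.

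\emph{2) Initialization.} Put $\beta_0=\beta r_0/2$, so that $\nu=\beta_0\lambda/16$, and put $y=u^\top x$. Assumption~\ref{as:eval} and the bound on $\zeta$ give
\begin{equation}\label{eq:signal}
y\,\E[o]\ge\beta_0y^2-\zeta|y|\ge\beta_0y^2/2-\zeta^2/(2\beta_0)\ge\beta_0y^2/2-\nu\epsilon_0^2/4.
\end{equation}
By \eqref{eq:pool} and \eqref{eq:signal}, $oy$ has conditional mean at least $\nu$ in each call of $\mathrm{Pair}(0)$. Also $|oy|\le D$. By the Azuma--Hoeffding inequality, $u^\top v_0>0$ except with probability $\exp(-T\nu^2/(2D^2))\le e^{-L}$.

\emph{3) Drift.} Let $E_t=\|v_t-u\|$ and $\varsigma_t^2=1-(u^\top v_t)^2=E_t^2(1-E_t^2/4)$. Let $\E_t$ denote expectation given the past. We have $y=(u^\top v_t)v_t^\top x+\varsigma_t\psi^\top x$ and $|v_t^\top x|\le2\eta$, where the second term is absent if $\varsigma_t=0$. So \eqref{eq:pool} gives $\E_ty^2\ge\lambda\varsigma_t^2/2-4\eta^2$. Since $u^\top g\ge oy-2\eta$, inequality \eqref{eq:signal} shows that, whenever $E_t^2\le3$,
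\[
\E_t[u^\top g]\ge4\nu\varsigma_t^2-3\eta-\nu\epsilon_0^2/4\ge\nu(E_t^2-\epsilon_0^2/2).
\]
As $g\perp v_t$, the normalization in \eqref{eq:update} is the projection onto the unit ball. Therefore
\[
E_{t+1}^2\le E_t^2-2\alpha u^\top g+\alpha^2D^2,\qquad\|v_{t+1}-v_t\|\le\alpha D.
\]
Put $h=\alpha\nu$ and $F_t=(E_t^2+\epsilon_0^2)^{1/2}$. Since $\alpha^2D^2\le h\epsilon_0^2$, we obtain $\E_tF_{t+1}^2\le(1-2h)F_t^2+4h\epsilon_0^2$ when $E_t^2\le3$. Concavity of the square root and $F_t\ge\epsilon_0$ then give
\begin{equation}\label{eq:drift}
\E_tF_{t+1}\le(1-h)F_t+2h\epsilon_0\quad\text{whenever }E_t^2\le3.
\end{equation}

Each martingale difference $F_s-\E_{s-1}F_s$ lies, given the past, in an interval of length $2\alpha D$. For each $t\le T$, the Azuma--Hoeffding inequality gives
\[
\mathbb P\Big(\sum_{s=1}^t(1-h)^{t-s}(F_s-\E_{s-1}F_s)\ge\epsilon_0\Big)\le\exp\Big(-\frac{h\epsilon_0^2}{2\alpha^2D^2}\Big)=e^{-L}.
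\]
Outside these events and the exceptional event of part 2, we have $F_0\le\sqrt2+\epsilon_0$. Induction with \eqref{eq:drift} then gives $F_t\le(1-h)^tF_0+3\epsilon_0<\sqrt3$ for all $t\le T$. In particular $E_T\le4\epsilon_0$. For large $C$ we have $(T+1)e^{-L}\le\delta/(2N)$, and a union bound over agents proves (i).

(ii) Assume the event in (i). For adjacent $i,j$, the overlap $O$ contains $\Nb_i^{\kappa-1}$, and hence a rewarded agent. So $\|u_i[O]\|$ and $\|u_j[O]\|$ are at least $r_0/(2\sqrt d)$, and their ratio is $\|w_j\|/\|w_i\|$. Replacing $u$ by $v$ changes each norm by a relative amount of at most $\epsilon_1/4\le1/2$. Thus $|l_{ij}-\log(\|w_j\|/\|w_i\|)|\le\epsilon_1$, and
\begin{equation}\label{eq:edge}
\epsilon_1\le(l_{ij}+2\epsilon_1)-\log(\|w_j\|/\|w_i\|)\le3\epsilon_1.
\end{equation}

Give the directed edge $(i,j)$ the weight $l_{ij}+2\epsilon_1$. After $P$ rounds, $y_j$ is the least weight of a walk of at most $P$ edges ending at $j$, the empty walk included. By \eqref{eq:edge}, a walk of $k$ edges ending at $j$ has weight at least $\log(\|w_j\|/\sqrt d)+k\epsilon_1$, which is positive for $k>P$. So $y_j$ is the minimum over all walks. It follows that
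\[
y_j\ge\log(\|w_j\|/\sqrt d),\qquad y_j\le y_i+l_{ij}+2\epsilon_1.
\]
Set $b_j=\|w_j\|e^{-y_j}\in(0,\sqrt d]$. Applying the second inequality and \eqref{eq:edge} in both directions gives $|\log(b_i/b_j)|\le3\epsilon_1$. Hence $|b_i-b_j|\le3\sqrt d\,\epsilon_1=\epsilon_2$. Finally, $\bar r_j-b_j\hat r_j=\|w_j\|(u_j-v_j)[\{j\}]$ has norm at most $4\sqrt d\,\epsilon_0\le\epsilon_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:transfer}}

\begin{proof}
(i) Write $\widehat J_j=J_j^{\hat r_j}$ and fix $\pi'\in\Pi$. For $y\in[0,\bar b]$, let $U_y=\{j:b_j>y\}$. Additive constants in the rewards cancel between policies, so \eqref{eq:slow} gives
\begin{equation}\label{eq:layer}
J(\pi')-J(\pi)\le\frac{2\epsilon_2}{1-\gamma}+\frac1N\int_0^{\bar b}\sum_{j\in U_y}\big(\widehat J_j(\pi')-\widehat J_j(\pi)\big)\,dy.
\end{equation}
Let $\pi^y$ follow $\pi'$ on $U_y$ and $\pi$ elsewhere. It belongs to $\Pi$, since $\Pi$ is a product. Let $k_j(y)$ be the distance from $j$ to the nearest agent on the other side of the cut $(U_y,U_y^c)$, or $\infty$ if there is none.

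By Lemma~\ref{le:local}(i), $\widehat J_j(\pi^y)$ is within $2\gamma^{k_j(y)}/(1-\gamma)$ of $\widehat J_j(\pi')$ if $j\in U_y$, and of $\widehat J_j(\pi)$ otherwise. The integrand in \eqref{eq:layer} is therefore at most
\[
N\Big(\sup_\Pi\widehat J-\widehat J(\pi)\Big)+\frac2{1-\gamma}\sum_j\gamma^{k_j(y)}.
\]
If $k_j(y)\le k$, then $|y-b_j|\le k\epsilon_2$ by \eqref{eq:slow}. Hence
\[
\int_0^{\bar b}\gamma^{k_j(y)}\,dy=(1-\gamma)\sum_{k\ge1}\gamma^k\,\big|\{y:k_j(y)\le k\}\big|\le\frac{2\gamma\epsilon_2}{1-\gamma}.
\]
The additive error is at most $2\epsilon_2/(1-\gamma)+4\gamma\epsilon_2/(1-\gamma)^2\le4\epsilon_2/(1-\gamma)^2$. Taking the supremum over $\pi'$ proves (i).

(ii) We have $N(\nabla_{\theta_i}J-b_i\nabla_{\theta_i}\widehat J)=\sum_j\nabla_{\theta_i}J_j^{f_j}$, where $f_j=\bar r_j-b_i\hat r_j$. By \eqref{eq:slow}, $\|f_j\|_\infty\le(1+\dist(i,j))\epsilon_2$. Lemma~\ref{le:local}(ii) bounds the norm of the sum by $B\Xi\epsilon_2/(1-\gamma)^2$. Stacking the $N$ components and using $b_i\le\bar b$ proves (ii).
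\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

\begin{proof}
We use the chain rule for relative entropy and the following consequence of Pinsker's inequality \citep[Chapter~2]{Tsybakov}. If two laws have relative entropy at most $1/2$, every test between them has average error at least $1/4$.

(i) Each agent has one state and three actions, with rewards $0$, $\frac12+\omega_j\tau$ and $\frac12-\omega_j\tau$. Here $\tau=4(1-\gamma)\epsilon\le1/4$, and the $\omega_j$ are independent uniform signs. Let $\E[o]=\beta\Gamma$, which lies in $[-\frac12,\frac12]$.

Flipping $\omega_j$ affects at most $n$ evaluators and changes $\E[o]$ by at most $16\beta\epsilon$. Each affected answer contributes relative entropy at most $\frac43(16\beta\epsilon)^2$, so the total is at most $1/2$. Guess $\omega_j$ according to which of the last two actions the output policy favors. This guess is wrong with probability at least $1/4$. In that case agent $j$ plays its best action with probability at most $1/2$ and loses at least $\tau/(1-\gamma)=4\epsilon$. Averaging over $j$ proves the first claim.

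For the second claim, let the evaluators answer as if $\tau=0$. This changes $\E[o]$ by at most $8n\beta\epsilon$, and the answers carry no information about $\omega$.

(ii) The agents evolve independently on the states $\{0,1,2\}$, with rewards $0,a,1$. From any state, the first action leads to the law $(\frac14,\frac12,\frac14)$ and the second to $(\frac12-c,\frac14,\frac14+c)$, where $c=3/(64n)$. The two instances have $a=1/(8n)$ and $a=1/(4n)$. The advantage of the first action in expected next reward is $a/4-c=\mp1/(64n)$. So the gaps of any policy in the two instances add up to $\gamma/(64n(1-\gamma))$. It remains to make the feedback identical in the two instances.

Every return gap has the form $\sum_t\gamma^t(l_t+k_ta)$ with integers $|l_t|,|k_t|\le n$. A difference of two such sums has the same form with $|l_t|,|k_t|\le2n$. For $(l_t,k_t)\ne(0,0)$, the number $l_t+k_ta$ has the same sign in both instances, and its modulus lies in $[1/(8n),3n]$. Since $3n\gamma/(1-\gamma)\le1/(16n)$, the first nonzero pair determines the sign of the difference. If that pair occurs at time $t$, the modulus of the difference lies in $[\gamma^t/(16n),4n\gamma^t]$.

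Consequently, the map that sends each sum in the second instance to the corresponding sum in the first is well defined, odd and increasing. Its difference quotients lie in $[1/(64n^2),64n^2]$. Extend it to a map $\varphi$ on $\mathbb R$ by linear interpolation, with slope one outside the convex hull of its domain. Use the logistic link $\sigma$ in the first instance and $\sigma\circ\varphi$ in the second. Every answer then has the same law in both.

(iii) Each agent has one state and two actions, with rewards $0$ and $c_j$. In the first instance $c_j=1$, and in the second $c_j=2^{-(j-1)/(N-1)}$. Evaluator $i$ applies the logistic link to $\Gamma/c_i$.

For $j\in\Nb_i^\kappa$ we have $|c_j/c_i-1|\le2\kappa/N$. So the argument of the link differs between the instances by at most $2n\kappa/(N(1-\gamma))$. The relative entropy of one answer is at most one eighth of the square of this number. With $T$ comparisons per agent, the total is at most $Tn^2\kappa^2/(2N(1-\gamma)^2)\le1/2$.
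\end{proof}

\end{document}
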